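\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\J}{\mathcal J}
\newcommand{\LL}{\mathfrak L}
\newcommand{\GG}{\mathfrak G}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\|#1\|_{C^2}}
\allowdisplaybreaks

\begin{document}
\title[Cost and complexity of magnetization control]{Cost and complexity of the magnetization control problem for the 2D and 3D Landau--Lifshitz--Bloch equation}
\author{Claude}
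\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of strong solutions of the Landau--Lifshitz--Bloch equation by finitely many fixed coils in a smooth bounded domain of $\R^n$, $n=2,3$. For two gradient coils and one uniform coil, we construct oscillating targets, weights and box constraints for which the optimal currents trace, in the limit, a shortest travelling salesman tour through the frequencies of the target, and for which there are factorially many local minimizers. We deduce that the optimal value is NP-hard to approximate within any constant factor. If the second moments of the domain are efficiently computable, it is also coNP-hard to decide whether a given strict local minimizer is global, and whether the optimal control is unique. We then fix smooth data and let the weight $\alpha$ of the control tend to zero. Suppose that the coils satisfy a separation condition, as three standard coils do, and that the desired state is generic among smooth states with the Neumann condition. Then the unconstrained optimal value is $\alpha^{1/3+o(1)}$, and the least $L^p$ norm of a current that tracks with root mean square error $\eps$ is $\eps^{-(3-2/p)+o(1)}$. These exponents do not depend on the dimension or on the number of coils.
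\end{abstract}
\maketitle

\section{Introduction}
Near and above the Curie temperature, the length of the magnetization of a ferromagnet is not conserved. The Landau--Lifshitz--Gilbert (LLG) equation is then replaced by the Landau--Lifshitz--Bloch (LLB) equation of Garanin \cite{Gar}, which is the usual model for heat-assisted magnetic recording. In a device, the applied field cannot be prescribed point by point. It is produced by a few coils, and only their currents can be chosen.

Patnaik and Sakthivel \cite{PS} formulated the corresponding optimal control problem. Let $\Omega\subset\R^n$, $n=2,3$, be a smooth bounded domain with outward normal $\eta$. The coils have fields $B_1,\dots,B_N:\Omega\to\R^3$, and the currents $U=(U_1,\dots,U_N)$ produce the field $\zeta(U)=\sum_kU_k(t)B_k(x)$. Above the Curie temperature, with all physical constants equal to one, the magnetization $m$ satisfies
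\begin{equation}\label{LLB}
\begin{cases}
m_t=F(m)+\zeta(U)+m\times\zeta(U)&\text{in }\Omega_T=\Omega\times(0,T),\\
\partial m/\partial\eta=0&\text{on }\partial\Omega\times(0,T),\\
m(0)=m_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $F(m)=\Delta m+m\times\Delta m-(1+|m|^2)m$. Given a desired evolution $m_d$ and a final target $m_\Omega$, one minimizes
\begin{equation}\label{CF}
\J(m,U)=\frac12\int_{\Omega_T}|m-m_d|^2\,dx\,dt+\frac12\int_\Omega|m(T)-m_\Omega|^2\,dx+\frac12\sum_{k=1}^N\alpha_k\int_0^TU_k^2\,dt
\end{equation}
under box constraints $a_k(t)\le U_k(t)\le b_k(t)$. In \cite{PS} the weights $\alpha_k>0$ equal one. The general case reduces to that one on replacing $B_k$ by $\alpha_k^{-1/2}B_k$, so a small weight means a strong coil.

The paper \cite{PS} establishes existence of optimal controls and optimality conditions of first and second order. It ends with two sufficient conditions, both of smallness type: one for a stationary control to be globally optimal, and one for the optimal control to be unique. Two questions remain when the coils are strong. Can these conditions be replaced by efficient tests that are also necessary? And how closely can finitely many coils follow a prescribed magnetization, and at what price?

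{\bf Earlier work on the control of magnetization and on the cost of control.} Weak solutions of the LLB equation were constructed in \cite{Le}. For the LLG equation, optimal control was studied in \cite{DKPS}, low mode forcing in \cite{BHM}, and exact controllability by a distributed control in \cite{JT}. Sufficient conditions for global optimality in terms of the adjoint state appear in \cite{ADH}, and examples of nonuniqueness for semilinear problems in \cite{Pig}. Hardness results are known for control problems whose dimension is part of the input \cite{BT}, and for the training of quantum circuits \cite{BK}. We do not know of one for a fixed parabolic equation with a fixed number of real-valued controls.

Approximate controllability of nonlinear equations by finitely many controls goes back to Agrachev and Sarychev \cite{AS}; see \cite{Ner,DPU} for parabolic equations. For ensembles of Bloch equations, which have no exchange term, it was obtained from Lie brackets and polynomial approximation in \cite{LK,BCR}; see also \cite{ABS}. These results concern the final state and do not determine the size of the control. A quantitative result of Solovay--Kitaev type for one-parameter families of unitary matrices is given in \cite{Ros}. In finite dimensions, the cost of following a non-admissible curve is studied in \cite{JP,MP}, and the growth of minimizing sequences of singular problems in \cite{GS}. We do not know of a sharp tracking cost for a nonlinear partial differential equation with finitely many controls.

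{\bf Contributions of this paper.} Our starting point is that $m\mapsto u+m\times u$ is an infinitesimal screw motion of $\R^3$. A short pulse of current therefore moves $m(x)$ by a rigid motion depending on $x$.

We first answer the question about efficient tests, in the negative under the usual hypotheses of complexity theory. With three explicit coils, we give a family of problems \eqref{CF} whose optimal currents converge, after scaling, to the velocities of shortest travelling salesman tours. For points in general position, every order of visiting them yields a local minimizer (Theorem \ref{T-TSP}). It follows that the optimal value is NP-hard to approximate. On domains such as the unit ball, global optimality and uniqueness are coNP-hard to recognize (Theorem \ref{T-NP}). These are worst-case statements, and the instances use strong fields during a short time.

The description of a weak excitation by a path in frequency space comes from magnetic resonance imaging \cite{PNM}, where tours have been used to design sampling paths \cite{CCKW}. Tours also describe word length in wreath products \cite{Par}. Here we show that they describe the actual minimizers of \eqref{CF}. Local minimizers are obtained by the argument of Kohn and Sternberg \cite{KS}.

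We then answer the second question for smooth data, separating coils and generic desired states with the Neumann condition. The horizon is arbitrary and no smallness is assumed. With all weights equal to $\alpha\to0$ and the constraints $|U_k|\le R\to\infty$, the optimal value is $(\alpha^{1/3}+R^{-2/3})^{1+o(1)}$ (Theorem \ref{T-COST} and Corollary \ref{C-VAL}). The exponent has a simple explanation. An error $\eps$ requires a correction about $1/\eps$ times. Each correction needs Lie brackets of unbounded order, and this forces the state to move far from $m_d$ (Theorem \ref{T-EXC}). The corrections can therefore occupy a total time of only about $\eps^2$, so each lasts about $\eps^3$ and uses currents of size about $\eps^{-3}$. This balance between a fixed price per intervention and the error between interventions is familiar from impulse control; see, for example, \cite{CRT}.

Section \ref{S-MAIN} contains the statements and the basic inequalities. Section \ref{S-TSP} relates optimal controls to tours, and Section \ref{S-NP} proves the hardness results. The upper and lower bounds for the tracking cost are proved in Sections \ref{S-UP} and \ref{S-LOW}.

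\section{Main Results, Function Spaces and Inequalities}\label{S-MAIN}

\subsection{Main Results}
Throughout, $B_k$, $m_0$ and $m_\Omega$ belong to $C^\infty(\Ob;\R^3)$, and $m_d$ belongs to
\[
\mathcal D=\{f\in C^\infty(\Ob\times[0,T];\R^3):\ \partial f/\partial\eta=0\text{ on }\partial\Omega\times[0,T]\}.
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the real inner product of $L^2(\Omega)$, and $e_1,e_2,e_3$ for the standard basis of $\R^3$.

A \emph{pair} $(m,U)$ consists of $U\in L^2(0,T;\R^N)$ and a strong solution of \eqref{LLB}, that is, a solution with $m\in L^2(0,T;H^2(\Omega))$ and $m_t\in L^{4/3}(0,T;L^2(\Omega))$. By \cite[Theorem 2.1]{PS}, a strong solution exists for every such $U$, and it is unique when $n=2$. For $n=3$ we use neither uniqueness nor the smallness restriction imposed on the controls in \cite{PS}, because all our estimates hold for every strong solution.

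A pair is \emph{admissible} if $U$ satisfies the box constraints. It is \emph{optimal} if it minimizes $\J$ among admissible pairs. It is a \emph{local minimizer} if it does so among admissible pairs with controls in an $L^2$ neighborhood of $U$. Optimal pairs exist by Lemma \ref{L-COMP}.

For the first two theorems we take
\begin{equation}\label{GRAD}
N=3,\qquad B_1=x_1e_3,\quad B_2=x_2e_3,\quad B_3=e_1,\qquad m_0=m_d=0.
\end{equation}
We identify $(v_1,v_2,0)$ with $v_1+iv_2$, and write $\xi\cdot x=\xi_1x_1+\xi_2x_2$ for $\xi\in\R^2$. Let $S\subset\Z^2\setminus\{0\}$ be finite, let $c_\xi\in\{1,-1\}$ for $\xi\in S$, and let $\beta,\Gamma>0$. For a large integer
\begin{equation}\label{PAR}
L\ge\max\Big\{\#S,\ \max_{\xi\in S}|\xi|,\ \beta,\ \Gamma\Big\},\qquad\text{put}\quad K=L^{21},\quad\tau=K^{-16}.
\end{equation}
The target and the weights are
\begin{equation}\label{DATA}
m_\Omega=\sum_{\xi\in S}c_\xi\phi_\xi,\quad\phi_\xi=i(\xi\cdot x)e^{iK\xi\cdot x},\qquad\alpha_1=\alpha_2=\frac{\beta\tau}{K^2},\quad\alpha_3=\frac{K^2\tau}{L^7}.
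\end{equation}
The box constraints are
\begin{equation}\label{BOX}
U=0\ \text{ on }(0,T-\tau),\qquad|U_1|,|U_2|\le\frac{\Gamma K}\tau,\quad|U_3|\le\frac{L^5}{K\tau}\ \text{ on }(T-\tau,T).
\end{equation}
The \emph{path} of an admissible pair is
\[
\gamma(s)=\frac1K\int_0^{T-\tau+\tau s}(U_1,U_2)\,dt,\qquad0\le s\le1.
\]
Set $p_\xi=\int_\Omega(\xi\cdot x)^2dx$. For $S'\subset S$, let $p(S')=\sum_{\xi\in S'}p_\xi$, and let $\ell(S')$ be the length of a shortest closed tour through $S'\cup\{0\}$. Define
\begin{equation}\label{PRIZE}
\mathcal T=\min_{S'\subset S}\big\{\beta\,\ell(S')^2+p(S\setminus S')\big\}.
\end{equation}
If $\beta\ell(S)^2<\min_\xi p_\xi$, the only minimizing set is $S$, and \eqref{PRIZE} is the Euclidean travelling salesman problem.

\begin{Thm}[Optimal controls are shortest tours]\label{T-TSP}
Fix $S$, $(c_\xi)$ and $\beta$. Consider the problem \eqref{GRAD}--\eqref{BOX} with $\Gamma=L$, and let $L\to\infty$.
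\begin{enumerate}[(i)]
\item The optimal value satisfies $2\min\J=\mathcal T+O(1/L)$.
\item Every sequence of paths of optimal pairs has a subsequence that converges in $H^1(0,1)$. The limit is a shortest closed tour through $S'\cup\{0\}$, run at constant speed, for some set $S'$ that is minimizing in \eqref{PRIZE}.
\item Suppose that no three points of $S\cup\{0\}$ are collinear. For each ordering $\xi^1,\xi^2,\dots$ of $S$ there are local minimizers whose paths converge to the closed polygon $0,\xi^1,\xi^2,\dots,0$, run at constant speed. In particular, there are at least $(\#S)!$ local minimizers for large $L$.
\end{enumerate}
\end{Thm}

In the next theorem, $\Omega$, $T$ and \eqref{GRAD} are fixed. An \emph{instance} consists of the target, weights and constraints \eqref{DATA}--\eqref{BOX}, with rational $\beta$ and $\Gamma$. The theorem holds even if all numerators and denominators are written in unary. We say that $\Omega$ has \emph{computable moments} if the numbers $\int_\Omega x_ix_j\,dx$, $i,j\le2$, can be computed with error $1/k$ in time polynomial in $k$. The unit ball is an example.

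\begin{Thm}[Hardness]\label{T-NP}
\leavevmode
\begin{enumerate}[(i)]
\item There is $c_0=c_0(\Omega)>0$ such that, for every $\eps\in(0,c_0)$, it is NP-hard to distinguish instances with $\min\J\le\eps$ from instances with $\min\J\ge c_0$.
\item Suppose that $\Omega$ has computable moments. It is coNP-hard to decide whether $U=0$ is globally optimal, and it is coNP-hard to decide whether the optimal control is unique. Both statements hold within a class of instances for which $U=0$ is a local minimizer with quadratic growth in $L^2$.
\end{enumerate}
\end{Thm}

\begin{Rem}
Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm approximates the optimal value within a constant factor. Unless $\mathrm{NP}=\mathrm{coNP}$, there is no necessary and sufficient condition for global optimality, or for uniqueness, that can be checked in polynomial time from a certificate of polynomial size. Thus Theorems 2.7 and 2.8 of \cite{PS} cannot be completed to efficient characterizations. This remains so for controls with the quadratic growth that the second order condition of \cite[Theorem 2.6]{PS} provides.
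\end{Rem}

We turn to general coils. Let $\GG$ be the space of $Z=(\omega,v)$ with $\omega,v\in C^\infty(\Ob;\R^3)$, acting on states by $Zm=\omega\times m+v$. We regard affine maps of $\R^3$ as $4\times4$ matrices acting on $(m,1)$. The matrix commutator is then
\begin{equation}\label{BR}
[(\omega,v),(\omega',v')]=(\omega\times\omega',\ \omega\times v'+v\times\omega').
\end{equation}
With $X_k=(-B_k,B_k)$ and $U\cdot X=\sum_kU_kX_k$, equation \eqref{LLB} reads $m_t=F(m)+(U\cdot X)m$. Let $\LL_d$ be the real linear span of the iterated brackets of $X_1,\dots,X_N$ with at most $d$ factors. It is finite dimensional, and $\LL=\bigcup_d\LL_d$ is the Lie algebra generated by the coils.

\begin{Def}
The coils are \emph{separating} if the following hold for all $x\ne y$ in $\Ob$.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item The vectors $B_1(x),\dots,B_N(x)$ span at least a plane.
\item No $Q\in SO(3)$ satisfies $B_k(y)=QB_k(x)$ for all $k$.
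\item If $\xi\in\R^n$, $\omega\in\R^3$ and $c\in\R$ satisfy $(\xi\cdot\nabla)B_k(x)=\omega\times B_k(x)+cB_k(x)$ for all $k$, then $\xi=0$.
\end{enumerate}
\end{Def}

For example, take $B_1=e_1$, $B_2=e_2$ and $B_3=(x_1,x_2,-2x_3)$, with $x_3=0$ if $n=2$. These are the ideal fields of two Helmholtz pairs and one anti-Helmholtz pair. They are separating on every domain: the first two force $Q=I$ in (H2) and $\omega=0$, $c=0$ in (H3), and the third is an injective linear map.

\begin{Def}
The \emph{defect} of $m_d\in\mathcal D$ is $Y=\partial_tm_d-F(m_d)$. We call $m_d$ \emph{transversal} if there is $t_*\in(0,T)$ such that the equation $Zm_d(t_*)=cY(t_*)$, with $Z\in\LL$ and $c\in\R$, has only the solution $Z=0$, $c=0$.
\end{Def}

\begin{Pro}\label{P-GEN}
\leavevmode
\begin{enumerate}[(i)]
\item For any coils, the transversal states contain a dense $G_\delta$ subset of $\mathcal D$. The same is true in the subspace of time-independent states.
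\item Suppose that the $B_k$ are real analytic in $\Omega$, as fields of coils placed outside the sample are. Let $m_d\in\mathcal D$ be time-independent and take two different constant values on two nonempty open sets. If its range is not contained in a line, then $m_d$ is transversal.
\end{enumerate}
\end{Pro}

For $1\le p\le\infty$, define the tracking cost, without box constraints, by
\[
\mathcal C_p(\eps)=\inf\Big\{\|U\|_{L^p(0,T)}:\ (m,U)\text{ is a pair},\ \int_0^T\|m-m_d\|^2dt+\|m(T)-m_\Omega\|^2\le\eps^2\Big\}.
\]

\begin{Thm}[Cost of tracking]\label{T-COST}
Let $\theta>0$. The following hold for all sufficiently small $\eps$.
\begin{enumerate}[(i)]
\item If the coils are separating, then $\mathcal C_p(\eps)\le\eps^{-(3-2/p)-\theta}$. One control achieves this for all $p$.
\item If $m_d$ is transversal, then $\mathcal C_p(\eps)\ge\eps^{-(3-2/p)+\theta}$.
\end{enumerate}
\end{Thm}

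The lower bound comes from the following property of all controls of polynomial size.

\begin{Thm}[Excursions]\label{T-EXC}
Let $m_d$ be transversal, $\theta\in(0,1)$ and $A>0$. There are $c,C,\eps_0>0$ such that the following holds for $\eps\le\eps_0$. If a pair satisfies $\|m-m_d\|_{L^2(\Omega_T)}\le\eps$ and $\|U\|_{L^1(0,T)}\le\eps^{-A}$, then there are at least $c/\eps$ disjoint time intervals, each of length at most $C\eps$, such that $\|m-m_d\|\le C\eps$ at both ends of each interval and $\|m-m_d\|>\eps^\theta$ somewhere inside it.
\end{Thm}

In particular, keeping $\|m(t)-m_d(t)\|\le\eps$ for all $t$ costs more than every power of $1/\eps$ when $m_d$ is transversal.

\begin{Cor}\label{C-VAL}
Let the coils be separating and $m_d$ transversal. Let $V(\alpha,R)$ be the optimal value of \eqref{CF} with all weights equal to $\alpha$ and with the constraints $|U_k|\le R$, where $R\le\infty$. Then
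\[
V(\alpha,R)=\big(\alpha^{1/3}+R^{-2/3}\big)^{1+o(1)}\qquad\text{as }\alpha+R^{-1}\to0.
\]
If $R=\infty$, $0<\theta<1/12$ and $\alpha$ is small, then along every optimal pair $\|m(t)-m_d(t)\|$ rises from below $\alpha^{1/6-\theta}$ to above $\alpha^\theta$ at least $\alpha^{-1/6+\theta}$ times.
\end{Cor}

\subsection{Inequalities}
We begin with a maximum principle and the existence of minimizers.

\begin{Lem}\label{L-COMP}
Every pair satisfies
\begin{equation}\label{MAX}
\|m(t)\|_{L^\infty}\le\kappa(t):=\|m_0\|_{L^\infty}+\int_0^t\|\zeta(U)\|_{L^\infty}\,dt'.
\end{equation}
The functional $\J$ attains its minimum over the pairs whose controls lie in any given nonempty weakly closed subset of $L^2(0,T;\R^N)$.
\end{Lem}

\begin{proof}
The function $v\mapsto\frac12(|v|-\kappa)_+^2$ is convex, and its gradient is Lipschitz and parallel to $v$. Testing \eqref{LLB} with this gradient gives
\[
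\frac12\frac d{dt}\int_\Omega(|m|-\kappa)_+^2\,dx\le\int_\Omega(|m|-\kappa)_+\big(|\zeta(U)|-\kappa'\big)\,dx\le0.
\]
This proves \eqref{MAX}, and the equation then gives $m_t\in L^2(\Omega_T)$. We may therefore test with $-\Delta m$. This bounds $m$ in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ in terms of $\|U\|_{L^2}$. Along a subsequence of a minimizing sequence, $U$ and $\Delta m$ converge weakly in $L^2$, while $m$ is uniformly bounded and converges in $C([0,T];L^2)$. The limit is a pair, and it is a minimizer by lower semicontinuity.
\end{proof}

Our comparison functions will not satisfy the boundary condition. For them we use the weak form $\mathcal F(z)\in H^1(\Omega)^*$ of $F$, given by
\[
\langle\mathcal F(z),\chi\rangle=-\int_\Omega(\nabla z+z\times\nabla z)\cdot\nabla\chi\,dx-\int_\Omega(1+|z|^2)z\cdot\chi\,dx.
\]
It agrees with $F(z)$ if $z\in H^2(\Omega)$ and $\partial z/\partial\eta=0$. Writing $\|\cdot\|_*$ for the norm of $H^1(\Omega)^*$, we have $\mathcal F(0)=0$ and
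\begin{equation}\label{FLIP}
\|\mathcal F(z)-\mathcal F(z')\|_*\le C\|z-z'\|_{C^1}\big(1+\|z\|_{C^1}+\|z'\|_{C^1}\big)^2.
\end{equation}
The size of the control does not enter the growth rate in the next estimate.

\begin{Lem}\label{L-STAB}
Let $(m,U)$ be a pair and $z\in H^1(a,b;C^1(\Ob))$. Put $y=m-z$ and $r=z_t-\mathcal F(z)-(U\cdot X)z$. Then, almost everywhere in $(a,b)$,
\begin{equation}\label{STAB}
\frac d{dt}\|y\|^2+\|y\|_{H^1}^2+\frac12\|y\|_{L^4}^4\le2\|\nabla z\|_{L^\infty}^2\|y\|^2+2\|r\|_*^2.
\end{equation}
Moreover, $w=m-m_d$ satisfies
\begin{equation}\label{SPEED}
\frac d{dt}\|w\|\le C(1+|U|+\|w\|).
\end{equation}
\end{Lem}

\begin{proof}
We have $y_t=\mathcal F(m)-\mathcal F(z)+y\times\zeta(U)-r$. Test with $y$, and use
\[
m\times\nabla m-z\times\nabla z=m\times\nabla y+y\times\nabla z,\qquad(|m|^2m-|z|^2z)\cdot y\ge\tfrac14|y|^4.
\]
This gives
\[
\frac12\frac d{dt}\|y\|^2+\|y\|_{H^1}^2+\frac14\|y\|_{L^4}^4\le\|\nabla z\|_{L^\infty}\|y\|\|\nabla y\|-\langle r,y\rangle,
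\]
and \eqref{STAB} follows by Young's inequality. For $z=m_d$ we have $r=Y-(U\cdot X)m_d$, so $\|r\|\le C(1+|U|)$. The same inequality then gives \eqref{SPEED}.
\end{proof}

Let $g(t,a)$ solve $\partial_tg=(U\cdot X)g$ with $g(a,a)=I$. It acts by $g(t,a)f=Q(t,a)f+q(t,a)$. Here $Q$ is the propagator of $y_t=y\times\zeta(U)$, which takes values in $SO(3)$, and $q(t,a)=\int_a^tQ(t,s)\zeta(U(s))\,ds$. If $\int_a^b|U|\le M$, we call $g(b,a)$ a \emph{pulse} of length at most $M$. By a change of time, such a pulse can be run in any time $\tau>0$ with $|U|\le M/\tau$. Products of pulses are pulses, and their lengths add. The inverse of a pulse is a pulse of the same length.

Differentiating the equation for $Q$ in $x$ and using $Q\in SO(3)$, we find
\begin{equation}\label{GROW}
\|g-I\|_{C^j(\Ob)}\le CM(1+M)^j,\qquad j=0,1,2,
\end{equation}
for pulses of length at most $M$. The same bound holds for $e^Z$, $Z\in\GG$, with $M=\nn Z$. We normalize the $C^2$ norm of matrix functions so that it is submultiplicative and $\nn I=1$.

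We use the theorem of Magnus \cite{Mag} in the following form. If $g_\lambda$ is the propagator of $g'=\lambda A(t)g$ over $[a,b]$, then the coefficient of $\lambda^j$ in the Taylor series of $\log g_\lambda$ is a universal linear combination of iterated integrals of brackets of $j$ values of $A$. We call it the $j$-th Magnus term.

\begin{Lem}\label{L-MAG}
Let $A\in L^1(a,b;\LL_d)$ with $\int_a^b\nn A\,dt\le\sigma\le1/6$, and let $Z$ be the sum of the first $P$ Magnus terms. Then $Z\in\LL_{Pd}$, $\nn Z\le6\sigma$ and $\nn{g_1-e^Z}\le C_P\sigma^P$.
\end{Lem}

\begin{proof}
For complex $|\lambda|\le1/(3\sigma)$ we have $\nn{g_\lambda-I}\le e^{1/3}-1<1/2$. Hence $\log g_\lambda$ is analytic and bounded by one on this disc. By Cauchy's estimate, the $j$-th term has norm at most $(3\sigma)^j$, and the assertions follow by summation.
\end{proof}

Finally, one integration by parts gives
\begin{equation}\label{OSC}
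\Big|\int_\Omega f(x)e^{i\xi\cdot x}dx\Big|\le\frac{C\|f\|_{C^1}}{|\xi|},\qquad\xi\in\R^2\setminus\{0\}.
\end{equation}

\section{Optimal Controls and Shortest Tours}\label{S-TSP}

In this section and the next we consider the problem \eqref{GRAD}--\eqref{BOX}. Constants $C$ depend only on $\Omega$, and $L$ is larger than a number depending only on $\Omega$ and $T$.

\subsection{Estimates of the Cost Functional}
Put $t=T-\tau+\tau s$ and $b(s)=K\tau U_3(t)$. The constraints become $|\gamma_1'|,|\gamma_2'|\le\Gamma$ and $|b|\le L^5$. In particular $|\gamma|\le2L$. The control cost is
\begin{equation}\label{EN}
\sum_k\alpha_k\int_0^TU_k^2\,dt=\beta\int_0^1|\gamma'|^2ds+L^{-7}\int_0^1b^2\,ds.
\end{equation}
Write $\tilde\gamma=\gamma-\gamma(1)$ and
\[
G(x)=i\int_0^1b(s)\,(\gamma(s)\cdot x)\,e^{iK\tilde\gamma(s)\cdot x}\,ds.
\]

\begin{Lem}\label{L-END}
Every admissible pair satisfies
\[
\big\|m(T)-G-K(\gamma(1)\cdot x)e_3\big\|\le CL^{-10},\qquad\int_0^T\|m\|^2dt\le C/K.
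\]
\end{Lem}

\begin{proof}
We have $\int|U|\le CKL$. By \eqref{MAX}, $m$ vanishes up to time $T-\tau$, and the second estimate holds. Let $z(t)$ be the image of the zero state under $g(t,0)$. By \eqref{GROW} and \eqref{FLIP}, $\|z\|_{C^1}\le C(KL)^2$, and the residual $r=-\mathcal F(z)$ satisfies $\|r\|_*\le C(KL)^6$. Since $\tau(KL)^4\le1$, Gronwall's inequality in \eqref{STAB} gives
\[
\|m(T)-z(T)\|\le C\tau^{1/2}(KL)^6\le C/K.
\]

In the variable $s$, the functions $\psi=z_1+iz_2$ and $z_3$ satisfy
\begin{equation}\label{ODE}
\psi'=-iK(\gamma'\cdot x)\psi+K^{-1}b\,(1+iz_3),\qquad z_3'=K\gamma'\cdot x-K^{-1}b\operatorname{Im}\psi.
\end{equation}
Since $|z|\le CKL$, the first equation gives $|\psi|\le CL^6$. The second then gives $|z_3-K\gamma\cdot x|\le CL^{11}/K=CL^{-10}$. Inserting this into
\begin{equation}\label{PSI}
\psi(1)=\int_0^1K^{-1}b\,(1+iz_3)\,e^{iK\tilde\gamma\cdot x}\,ds,
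\end{equation}
we obtain $|\psi(1)-G|\le CL^5/K$.
\end{proof}

By \eqref{OSC}, $|(\phi_\xi,\phi_{\xi'})|\le CL^2/K$ for distinct $\xi,\xi'\in S$. Hence, for $S'\subset S$, the function $\Psi_{S'}=\sum_{\xi\in S'}c_\xi\phi_\xi$ satisfies
\begin{equation}\label{ORTH}
\|\Psi_{S'}\|\le CL^2,\qquad\big|\|\Psi_{S'}\|^2-p(S')\big|+\big|(m_\Omega,\Psi_{S'})-p(S')\big|\le CL^{-17}.
\end{equation}
Let $S_\gamma$ be the set of points of $S$ within distance $L^{-5}$ of the path $\gamma$. The next lemma says that the other frequencies of the target cannot be produced.

\begin{Lem}\label{L-LOW}
If an admissible pair satisfies $2\J\le L^6$, then $|\gamma(1)|\le L^{-5}/2$ and
\begin{align}
2\J&\ge\beta\int_0^1|\gamma'|^2ds+L^{-7}\int_0^1b^2ds+p(S\setminus S_\gamma)-CL^{-8}\label{LOW1}\\
&\ge\beta\,\ell(S_\gamma)^2+p(S\setminus S_\gamma)-C/L.\label{LOW2}
\end{align}
\end{Lem}

\begin{proof}
The target has no third component, so $\|m_3(T)\|\le L^3$. Lemma \ref{L-END} gives $|\gamma(1)|\le CL^3/K\le L^{-5}/2$. If $\xi\in S\setminus S_\gamma$, then $|\tilde\gamma(s)-\xi|\ge L^{-5}/2$ for all $s$, and \eqref{OSC} yields
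\[
|(G,\phi_\xi)|\le C\,\frac{L^5\cdot L^2}{KL^{-5}}=CL^{-9}.
\]
With $\Psi=\Psi_{S\setminus S_\gamma}$, Lemma \ref{L-END} now gives $|(m(T),\Psi)|\le CL^{-8}$. By \eqref{ORTH},
\[
\|m(T)-m_\Omega\|^2\ge2(m_\Omega-m(T),\Psi)-\|\Psi\|^2\ge p(S\setminus S_\gamma)-CL^{-8}.
\]
Together with \eqref{EN}, this proves \eqref{LOW1}.

Close the path by a segment, and add a detour to each point of $S_\gamma$. The result is a closed tour through $S_\gamma\cup\{0\}$, and the added length is at most $3L^{-4}$. Since $\int|\gamma'|\le2L$, it follows that $\ell(S_\gamma)^2\le\int|\gamma'|^2+CL^{-2}$. This proves \eqref{LOW2}, because $\beta\le L$.
\end{proof}

\begin{Lem}\label{L-UP}
Consider a closed polygon of length $\ell$ that starts at $0$ and has the points of $S'\subset S$ as its other vertices. Let $\gamma$ follow it at constant speed, except for a stop of duration $L^{-5}$ at each point of $S'$. If $|\gamma_1'|,|\gamma_2'|\le\Gamma$, then $\gamma$ is the path of an admissible pair with
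\[
2\J\le\beta\ell^2+p(S\setminus S')+C/L.
\]
\end{Lem}

\begin{proof}
Take $b=c_\xi L^5$ during the stop at $\xi$, and $b=0$ outside the stops. Then $\gamma(1)=0$ and $G=\Psi_{S'}$. By Lemma \ref{L-END} and \eqref{ORTH}, $\|m(T)-m_\Omega\|^2\le p(S\setminus S')+CL^{-8}$. Moreover, $L^{-7}\int b^2\le1/L$. Finally, $\beta\int|\gamma'|^2\le\beta\ell^2/(1-L^{-4})\le\beta\ell^2+C/L$, since $\ell\le2L$.
\end{proof}

\subsection{Global and Local Minimizers}

\begin{proof}[Proof of Theorem \ref{T-TSP}]
Since $S$ is fixed and $\Gamma=L$, Lemma \ref{L-UP} applies to each of the polygons when $L$ is large. Together with \eqref{LOW2}, it proves (i).

Consider any sequence of admissible pairs with $L\to\infty$ and with bounded cost, and denote their paths by $\gamma_L$. By Lemma \ref{L-LOW}, a subsequence converges weakly in $H^1$, and hence uniformly, to a path $\gamma_\infty$ with $\gamma_\infty(0)=\gamma_\infty(1)=0$. Let $S'$ be the set of points of $S$ on $\gamma_\infty$. Then $S_{\gamma_L}\subset S'$ for large $L$, so along the subsequence
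\begin{equation}\label{LIMINF}
\beta\int_0^1|\gamma_\infty'|^2+p(S\setminus S')\le\limsup\beta\int_0^1|\gamma_L'|^2+p(S\setminus S')\le\limsup2\J.
\end{equation}
For optimal pairs the right side is $\mathcal T$, and the left side is at least $\beta\ell(S')^2+p(S\setminus S')\ge\mathcal T$. Thus equality holds throughout. It follows that $S'$ is minimizing, that $\gamma_\infty$ is a shortest tour with constant speed, and that the convergence is strong. This proves (ii).

For (iii), let $\gamma_*$ be the constant speed parametrization of the given polygon, and let $\ell_*$ be its length. No three points are collinear, so $\gamma_*$ passes through each $\xi^j$ at exactly one time $s_j$. Choose $\rho>0$ such that $4\beta\ell_*\rho\,\#S<\min p_\xi$, and such that the sets $\{s:|\gamma_*(s)-\xi^j|\le\rho\}$ lie in disjoint intervals around the $s_j$.

By Lemma \ref{L-COMP}, $\J$ has a minimizer among the admissible pairs with $\|\gamma-\gamma_*\|_{L^\infty}\le\rho$. By Lemma \ref{L-UP}, these minimizers satisfy $\limsup2\J\le\beta\ell_*^2$. Any limit $\gamma_\infty$ of their paths has length at least $\ell_*-2\rho\,\#S$. Hence \eqref{LIMINF} and the choice of $\rho$ force $S'=S$. The path $\gamma_\infty$ therefore visits all the $\xi^j$, in the prescribed order, and $\int|\gamma_\infty'|^2\le\ell_*^2$. This is possible only if $\gamma_\infty=\gamma_*$.

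Consequently $\|\gamma_L-\gamma_*\|_{L^\infty}<\rho$ for large $L$. The map $U\mapsto\gamma$ is continuous from $L^2$ to $L^\infty$, so these pairs are local minimizers of the original problem.
\end{proof}

\section{Complexity of Global Optimality and Uniqueness}\label{S-NP}

\subsection{Quadratic Growth at the Zero Control}
To show that $U=0$ is exactly optimal, we need an error that is quadratic in the control. Put
\[
E=\Big(\int_0^1\big(|\gamma'|^2+b^2\big)ds\Big)^{1/2}.
\]
For a fixed instance, this is a norm equivalent to $\|U\|_{L^2}$.

\begin{Lem}\label{L-QG}
Suppose that $m_\Omega$ is everywhere parallel to $e_2$ and that $\beta\ge L^{-7}$. Then every admissible pair with $E\le1/4$ satisfies $2\J(m,U)\ge2\J(0,0)+\frac12L^{-7}E^2$.
\end{Lem}

\begin{proof}
By \eqref{EN}, $2\J(m,U)\ge2\J(0,0)-2(m(T),m_\Omega)+L^{-7}E^2$. It therefore suffices to prove
\begin{equation}\label{GAIN}
|(m(T),m_\Omega)|\le CL^2K^{-1}E^2.
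\end{equation}
Let $z$ be as in Lemma \ref{L-END}. Now $\int|U|\le2KE$ and $|\gamma|,|\tilde\gamma|\le E$. From \eqref{ODE} we get $|\psi|\le CE$ and $|z_3-K\gamma\cdot x|\le CE^2/K$. The imaginary part of \eqref{PSI} gives
\[
z_2(T)=\int_0^1b\Big[(\gamma\cdot x)\cos(K\tilde\gamma\cdot x)+\int_0^1(\tilde\gamma\cdot x)\cos(\lambda K\tilde\gamma\cdot x)\,d\lambda\Big]ds+O(E^3/K^2),
\]
where the inner integral equals $K^{-1}\sin(K\tilde\gamma\cdot x)$. The frequencies in this formula have modulus at most $K/4$, and those of $m_\Omega$ have modulus at least $K$. By \eqref{OSC}, estimate \eqref{GAIN} holds with $z(T)$ in place of $m(T)$.

It remains to estimate the second component of $y=m-z$. We have $\|m\|_{L^\infty}\le CKE$, $\|z\|_{C^1}\le CK^2E$ and $\|\mathcal F(z)\|_*\le CK^6E$. Hence \eqref{STAB} gives
\[
\sup_t\|y\|^2+\int_0^T\|\nabla m\|^2dt\le C\tau K^{12}E^2.
\]
The field $\zeta(U)$ has no second component. Thus $\partial_tz_2=(z\times\zeta(U))_2$, and so $\|z_2\|_{C^1}\le CK^3E^2$. Test the equation $y_t=F(m)+y\times\zeta(U)$ with $y_2e_2$. After an integration by parts and Young's inequality,
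\[
\frac d{dt}\|y_2\|^2\le C\big(\|z_2\|_{H^1}^2+\|m\|_{L^\infty}^2\|\nabla m\|^2+\|m\|_{L^\infty}^6\big)+C|U|\,\|y\|\,\|y_2\|.
\]
Integration over $(T-\tau,T)$ yields $\sup_t\|y_2\|\le C\tau^{1/2}K^7E^2=CE^2/K$. Since $\|m_\Omega\|\le CL^2$, this proves \eqref{GAIN}.
\end{proof}

\subsection{Reduction from Hamiltonian Cycles}
A grid graph is a finite subset of $\Z^2$ in which points at distance one are adjacent. By \cite{IPS}, it is NP-complete to decide whether a grid graph has a Hamiltonian cycle. We may assume that the graph is connected and that it has more than any fixed number of vertices.

\begin{proof}[Proof of Theorem \ref{T-NP}]
(i) Let the graph have $\nu$ vertices, one of them at the origin. Let $S\cup\{0\}$ be its image under $(j,k)\mapsto(j+k,j-k)$. In the maximum norm, the distance between two of these points is a positive integer, equal to one exactly for adjacent vertices. Take
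\[
c_\xi=1,\qquad\Gamma=\nu+\tfrac12,\qquad L=2\nu,\qquad\beta=L^{-3}.
\]

If there is a Hamiltonian cycle, the corresponding path in Lemma \ref{L-UP} has $|\gamma_i'|\le\nu/(1-L^{-4})\le\Gamma$. Therefore $2\min\J\le2\beta\nu^2+C/L$, which is less than $2\eps$ for large $\nu$.

Suppose that there is no Hamiltonian cycle. Every closed tour through $S\cup\{0\}$ then has length at least $\nu+1$ in the maximum norm. An optimal pair satisfies $2\J\le\|m_\Omega\|^2\le L^6$. The tour built from its path in the proof of Lemma \ref{L-LOW} has length at most $\Gamma+3L^{-4}<\nu+1$ in that norm. Hence $S_\gamma\ne S$, and \eqref{LOW1} gives $2\J\ge\min p_\xi-C/L$. We may take $c_0=\frac14\min_{|\xi|=1}p_\xi$.

(ii) Let $v$ be the top vertex of the leftmost column of the graph. A Hamiltonian cycle must use the edge from $v$ to $v'=v-(0,1)$, so we may assume that $v'$ is a vertex. Add the two points immediately to the left of $v$ and $v'$, and translate the graph so that they become $(0,0)$ and $(0,-1)$. Call the new graph $P$, and let $\nu=\#P$. All its other points have first coordinate at least one. The original graph has a Hamiltonian cycle if and only if $P$ has a Hamiltonian path from $(0,0)$ to $(0,-1)$. Set
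\[
H=\nu^3,\qquad S_+=(H,0)+P,\qquad S=S_+\cup(-S_+),\qquad\Gamma=L=\nu^4,
\]
and take $c_\xi=\pm1$ on $\pm S_+$. Then
\[
m_\Omega=2\sum_{\xi\in S_+}(\xi\cdot x)\cos(K\xi\cdot x)\,e_2.
\]
For $\xi\in S$ we have $p_\xi=H^2\big(\int_\Omega x_1^2\,dx+O(\nu^{-2})\big)$. Put $\Pi=p(S_+)$ and $\ell_0=2H+\nu-1$. Since the moments are computable, we can find in polynomial time a rational $\beta$, with numerator and denominator polynomial in $\nu$, such that
\begin{equation}\label{BETA}
\beta(\ell_0+0.1)^2\le\Pi\le\beta(\ell_0+0.3)^2.
\end{equation}
The number $\beta$ is of order $\nu$. Thus \eqref{PAR} holds, and Lemma \ref{L-QG} gives quadratic growth at $U=0$.

\emph{Suppose that the Hamiltonian path exists.} Then $\ell(S_+)\le\ell_0+1/H$, and so $\beta\ell(S_+)^2\le\Pi-1$ by \eqref{BETA}. Lemma \ref{L-UP} and \eqref{ORTH} give $2\min\J\le2\J(0,0)-\frac12$. Hence $U=0$ is not optimal. The rotation $Q=\operatorname{diag}(-1,1,-1)$ fixes $m_\Omega$ and maps $\zeta(U)$ to $\zeta(-U)$. If $(m,U)$ is optimal, so is $(Qm,-U)$. There are therefore at least two optimal controls.

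\emph{Suppose that it does not exist.} We claim that
\begin{equation}\label{NOGAIN}
\beta\ell(S')^2\ge p(S')+1\qquad\text{for every nonempty }S'\subset S.
\end{equation}
If $S'=\pm S_+$, every ordering of $S'$ has a step of length at least $\sqrt2$, or an endpoint at distance at least $H+1$ from the origin. Thus $\ell(S')\ge\ell_0+0.4$, and \eqref{BETA} gives the claim. For the other cases, note that $4\beta H^2\ge(1-\nu^{-2})\Pi$ by \eqref{BETA}. If $S'$ is a proper subset of $S_+$ or of $-S_+$, then $\ell(S')\ge2H$ and $p(S')\le(1-\frac1{2\nu})\Pi$. If $S'$ meets both sets, then $\ell(S')\ge4H$ and $p(S')\le2\Pi$. This proves \eqref{NOGAIN} for large $\nu$.

Let an admissible pair satisfy $\J(m,U)\le\J(0,0)$. By \eqref{ORTH}, $2\J(0,0)=p(S)+O(L^{-17})$. Estimates \eqref{LOW2} and \eqref{NOGAIN} then show that $S_\gamma$ is empty. Next, \eqref{LOW1} gives $L^{-7}E^2\le CL^{-8}$, so $E\le1/4$. By Lemma \ref{L-QG}, $U=0$. Thus $U=0$ is the only optimal control.

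Optimality of $U=0$ and uniqueness of the optimal control are therefore each equivalent to the absence of a Hamiltonian cycle. In both reductions, all numerators and denominators are bounded by a polynomial in $\nu$.
\end{proof}

\section{Upper Bound for the Tracking Cost}\label{S-UP}

In this section the coils are separating. Constants may now depend on all the fixed data. The main step is that a small motion in any smooth direction can be produced at a cost that grows more slowly than every power of the accuracy.

\begin{Pro}\label{P-PULSE}
Let $\mathcal B\subset\GG$ be bounded in $C^\infty$, and let $\theta\in(0,1)$. There is $C$ such that, for all small $h$ and all $Z\in\mathcal B$, some pulse $g$ of length at most $h^{-\theta}$ satisfies $\nn{g-I-hZ}\le Ch^2$.
\end{Pro}

\subsection{Fourier Expansion in the Lie Algebra}

\begin{Lem}\label{L-FOUR}
There are $d$ and elements $V_j,A_{j,k}\in\LL_d$, for $j=1,2$ and $k\in\Z^{n+1}$, with $\nn{A_{j,k}}\le C|k|$, such that every $Z\in\GG$ has an expansion
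\begin{equation}\label{FOUR}
Z=\sum_{j,k}c_{j,k}\,e^{A_{j,k}}V_je^{-A_{j,k}},\qquad c_{j,k}\in\R.
\end{equation}
The coefficients decay faster than every power of $|k|$, uniformly on bounded subsets of $\GG$.
\end{Lem}

\begin{proof}
Let $\DD=\R\oplus\iota\R$, with $\iota^2=0$, be the ring of dual numbers. Identify $(\omega,v)$ with $\omega+\iota v$, and extend the dot and cross products $\DD$-bilinearly. Then $\GG=C^\infty(\Ob;\DD^3)$, the bracket \eqref{BR} is the cross product, and $X_k=-B_k+\iota B_k$.

\emph{Step 1: Charts.} Call $\Theta=\Theta^0+\iota\Theta^1\in C^\infty(\Ob;\DD^l)$ a \emph{chart} if $\Theta^0$ is injective and $\partial_1\Theta^0,\dots,\partial_n\Theta^0,\Theta^1$ are linearly independent at each point. This condition is open in $C^1$. For $\Phi\in C^\infty(\R^l)$ put
\[
\Phi(\Theta)=\Phi(\Theta^0)+\iota\,\nabla\Phi(\Theta^0)\cdot\Theta^1.
\]
For polynomials and entire functions, this agrees with substitution in the ring $\DD$.

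If $\Theta$ is a chart, then $(x,\lambda)\mapsto\Theta^0(x)+\lambda\Theta^1(x)$ embeds $\Ob\times[-\lambda_0,\lambda_0]$ for some $\lambda_0>0$. Given $f=f^0+\iota f^1\in C^\infty(\Ob;\DD)$, extend the function $f^0(x)+\lambda f^1(x)$ smoothly from the image to $\R^l$. The extension $\Phi$ satisfies $f=\Phi(\Theta)$. It can be chosen to depend linearly and continuously on $f$, and, after a cutoff, to be supported in any given neighborhood of $\Theta^0(\Ob)$.

\emph{Step 2: A dense algebra of scalars.} Let $\mathcal A$ be the real unital algebra generated by the functions $Z\cdot Z'$ with $Z,Z'\in\LL$. For $b=(b_1,\dots,b_N)\in(\R^3)^N$, let $\mathcal I(b)$ be the list of all $b_i\cdot b_j$ and $b_k\cdot(b_i\times b_j)$. The components of $\mathcal I(X)$ belong to $\mathcal A$. We show that
\[
\mathcal I(X)=\mathcal I(-B)+\iota\,D\mathcal I(-B)B
\]
is a chart.

Suppose that $b_i\times b_j\ne0$. If $\mathcal I(b')=\mathcal I(b)$, some rotation $Q$ maps $b_i,b_j$ to $b_i',b_j'$. Comparing scalar products with the basis $b_i,b_j,b_i\times b_j$ and with its image, we get $b_k'=Qb_k$ for all $k$. Similarly, if $D\mathcal I(b)\dot b=0$, some $\omega$ satisfies $\dot b_i=\omega\times b_i$ and $\dot b_j=\omega\times b_j$. Each $\dot b_k-\omega\times b_k$ is then orthogonal to this basis, and so vanishes.

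By (H1) and (H2), $\mathcal I(-B)$ is therefore injective. A relation $D\mathcal I(-B)\big(cB-(\xi\cdot\nabla)B\big)=0$ at a point gives $\xi=0$ by (H3). It then gives $c|B_k|^2=0$ for all $k$, so $c=0$. Thus $\mathcal I(X)$ is a chart. Approximating $\Phi$ in Step 1 by polynomials in $C^2$, we see that $\mathcal A$ is dense in $C^\infty(\Ob;\DD)$ for the $C^1$ norm.

\emph{Step 3: A dense module of vectors.} Let $\LL'=[\LL,\LL]$. The identity
\[
(a\cdot a)\,(p\times q)=(a\times p)\times(a\times q)-a\times\big(a\times(p\times q)\big)
\]
holds over every commutative ring. By polarization in $a$, it shows that $\mathcal A\LL'\subset\LL'$. Let $E_1,E_2,\ldots$ be the finitely many elements $X_i\times X_j$ and $X_k\times(X_i\times X_j)$ of $\LL'$. By (H1), their real parts span $\R^3$ at every point. The matrix $\Sigma=\sum_\mu E_\mu E_\mu^{\mathsf T}$ is thus invertible over $\DD$, and every $Z\in\GG$ equals $\sum_\mu(E_\mu\cdot\Sigma^{-1}Z)E_\mu$. By Step 2, $\LL'$ is dense in $\GG$ for the $C^1$ norm.

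\emph{Step 4: The expansion.} Choose $V,V'\in\LL'$ uniformly close to $e_1,e_2$, and put $W=V\times V'$. Then $V\cdot W=0$, and the real parts of $V$ and $W$ vanish nowhere. The function $|W|=\sqrt{W\cdot W}$ is smooth and invertible in $\DD$. Put $\widehat W=W/|W|$. By Step 2, we can choose $p_1,\dots,p_{n+1}\in\mathcal A$ such that $\Theta=(p_i|W|)_i$ is close in $C^1$ to the chart
\[
(1+cx_1,\dots,1+cx_n,\ 1+\iota),
\]
with $c>0$ small. Then $\Theta$ is a chart and $\Theta^0(\Ob)\subset(0,\pi)^{n+1}$. The elements $A_k=\sum_ik_ip_iW=(k\cdot\Theta)\widehat W$ lie in a fixed $\LL_d$, and
\[
e^{A_k}Ve^{-A_k}=\cos(k\cdot\Theta)\,V+\sin(k\cdot\Theta)\,\widehat W\times V.
\]

Let $Z\cdot W=0$. By Step 1, $Z=\Phi_1(\Theta)V+\Phi_2(\Theta)\widehat W\times V$ with $\Phi_1,\Phi_2\in C_c^\infty((0,\pi)^{n+1})$. Extend $\Phi_1$ evenly and $\Phi_2$ oddly under $y\mapsto-y$, and then extend both $2\pi$-periodically. The Fourier coefficients $c_k$ of $\Phi_1+i\Phi_2$ are real and rapidly decreasing. Since $\Phi_1=\sum c_k\cos(k\cdot y)$ and $\Phi_2=\sum c_k\sin(k\cdot y)$, we obtain $Z=\sum c_ke^{A_k}Ve^{-A_k}$.

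A general $Z$ is the sum of an element orthogonal to $W$ and a multiple of $W$. The latter is orthogonal to $V$, and is expanded in the same way with $V$ and $W$ interchanged.
\end{proof}

\subsection{Construction of Pulses}

\begin{Lem}\label{L-CHOW}
For all $d$ and $P$ there is $C$ with the following property. If $Z\in\LL_d$ and $\nn Z\le\sigma\le1$, then some pulse $g$ of length at most $C$ satisfies $\nn{g-e^Z}\le C\sigma^P$.
\end{Lem}

\begin{proof}
We may assume that $\sigma$ is small, since otherwise $g=I$ will do. Let $\mathfrak n$ be the free nilpotent Lie algebra of step $Pd$ on $N$ generators. Substituting the $X_k$ into Lie polynomials of degree at most $Pd$ defines a linear map $\pi:\mathfrak n\to\LL$. Write $Z=\pi(\sum_{i\le d}Z_i)$, where $Z_i$ is homogeneous of degree $i$ and $|Z_i|\le C\sigma$. With $\lambda=\sigma^{1/d}$, the element $\sum\lambda^{-i}Z_i$ lies in a fixed bounded set.

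By the Chow--Rashevskii theorem \cite{Mon}, the Carnot--Carath\'eodory distance on the group of $\mathfrak n$ is finite and continuous. Hence there is a control $U$ with $\|U\|_{L^1}\le C$ whose Magnus terms in $\mathfrak n$ are $\lambda^{-i}Z_i$ for $i\le d$ and zero for $d<i\le Pd$. By homogeneity, the first $Pd$ Magnus terms of $\lambda U\cdot X$ add up to $Z$. Lemma \ref{L-MAG} bounds the error by $C\lambda^{Pd}=C\sigma^P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-PULSE}]
Let $K=\lceil h^{-\theta/7}\rceil$, and fix $P$ with $(P-34)\theta/7\ge2$. Consider a term $c\,e^AVe^{-A}$ of \eqref{FOUR} with $|k|\le K$. Apply Lemma \ref{L-CHOW} to $A/K^2$, whose norm is at most $C/K$, and let $g_1$ be the $K^2$-th power of the resulting pulse. Its length is at most $CK^2$. By \eqref{GROW} and a telescoping sum,
\[
\nn{g_1-e^A}\le CK^{11-P},\qquad\nn{g_1^{-1}-e^{-A}}=\nn{g_1^{-1}(e^A-g_1)e^{-A}}\le CK^{20-P}.
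\]
Lemma \ref{L-CHOW} also gives a pulse $g_2$ of bounded length with $\nn{g_2-e^{hcV}}\le Ch^P\le CK^{-P}$. Thus $g_1g_2g_1^{-1}$ is a pulse of length at most $CK^2$, and
\[
\nn{g_1g_2g_1^{-1}-\exp(hc\,e^AVe^{-A})}\le CK^{30-P}.
\]

Let $g$ be the product of these pulses over $j=1,2$ and $|k|\le K$. There are at most $CK^4$ factors, so $g$ has length at most $CK^6\le h^{-\theta}$. By \eqref{GROW}, $\nn{e^{A_{j,k}}V_je^{-A_{j,k}}}\le C(1+|k|)^6$. The series \eqref{FOUR} therefore converges absolutely in $C^2$, uniformly on $\mathcal B$, and its part with $|k|>K$ is $O(h)$. Multiplying out, we obtain $g=I+hZ+O(h^2+K^{34-P})=I+hZ+O(h^2)$.
\end{proof}

\subsection{Tracking by a Train of Pulses}

\begin{proof}[Proof of Theorem \ref{T-COST}(i)]
Let $J$ be a large integer, $h=1/J$, $0<\delta<1/7$ and $M=h^{-\delta}$. Divide each of the intervals $[0,h^2]$, $[h^2,T-h^2]$ and $[T-h^2,T]$ into $J$ equal cells. To each cell $[a,a']$ we attach a starting state $f$, an ending state $f'$ and a function $\Phi(t)$, as follows.

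In the middle interval, take $f=m_d(a)$, $f'=m_d(a')$ and $\Phi=F(m_d)$. In the first interval, take $\Phi=0$, and let $f,f'$ be consecutive points of the division of the segment from $m_0$ to $m_d(h^2)$ into $J$ equal parts. In the last interval, do the same with the segment from $m_d(T-h^2)$ to $m_\Omega$. The functions
\[
v=\frac1h\Big(f'-f-\int_a^{a'}\Phi\,dt\Big)
\]
then lie in a bounded subset of $C^\infty(\Ob)$ that does not depend on $h$.

On $[a,a+h^3]$, run the pulse that Proposition \ref{P-PULSE} gives for $Z=(0,v)$ and the exponent $\delta$. On the rest of the cell put $U=0$. The control is supported in a set $\mathcal E$ of measure $3h^2$, and $|U|\le Mh^{-3}$. Hence, for all $p$,
\begin{equation}\label{UP}
\|U\|_{L^p}\le3h^{-(3-2/p)-\delta}.
\end{equation}

Let $m$ be any strong solution with this control. On $[a,a')$ define
\[
z(t)=g(t,a)\Big(f+\int_a^t\Phi\,ds\Big).
\]
Its residual is $r=Q(t,a)\Phi-\mathcal F(z)$. We have $z(a)=f$, and the limit of $z$ at $a'$ is $f'+O(h^2)$. On $\mathcal E$, \eqref{GROW} and \eqref{FLIP} give $\|z\|_{C^1}\le CM^2$ and $\|r\|_*\le CM^6$. Outside $\mathcal E$ we are in the middle interval, with $\nn{g(t,a)-I}\le Ch$ and $\|z-m_d\|_{C^1}\le Ch$. There $\|r\|_*\le Ch$, because the Neumann condition gives $\Phi=\mathcal F(m_d)$. Consequently,
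\[
\int_0^T\|\nabla z\|_{L^\infty}^2dt\le C,\qquad\int_0^T\big(\|r\|_*^2+\|z-m_d\|^2\big)dt\le Ch^2M^{12}.
\]

Apply \eqref{STAB} to $y=m-z$ on each cell. At each of the fewer than $3/h$ junctions, $y$ jumps by $O(h^2)$, so $\|y\|^2$ increases by at most $h\|y\|^2+Ch^3$. Since $y(0)=0$, Gronwall's inequality gives $\sup_t\|y\|^2\le Ch^2M^{12}$. Therefore
\[
\int_0^T\|m-m_d\|^2dt+\|m(T)-m_\Omega\|^2\le Ch^{2-12\delta}.
\]
Choose $J$ to be the smallest integer for which the right side is at most $\eps^2$. If $\delta$ is small enough in terms of $\theta$, the assertion follows from \eqref{UP}.
\end{proof}

\section{Lower Bound for the Tracking Cost}\label{S-LOW}

In this section the coils are arbitrary, and $w=m-m_d$. We use the weak norm
\[
\|f\|_-=\sup\{(f,\chi):\ \chi\in C_c^2(\Omega;\R^3),\ \nn\chi\le1\}.
\]
It satisfies $\|f\|_-\le C\|f\|$, and $\|Qf\|_-\le C\nn Q\|f\|_-$ for matrix functions $Q$.

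\subsection{Excursions from the Desired State}
If the state is close to $m_d$ at both ends of a short interval, the control must have compensated the defect. The next lemma makes this precise when the propagator stays near the identity. No bound on $U$ is needed.

\begin{Lem}\label{L-BAL}
There is $C_0$, depending only on $\Omega$ and $m_d$, with the following property. Let $(m,U)$ be a pair and $[a,b]\subset[0,T]$. Suppose that $h=b-a\le1$, $\|w(a)\|\le1$ and $\mu=\max_{a\le t\le b}\nn{g(t,a)-I}\le1/2$. Then $f=m_d(a)$ satisfies
\[
\|g(b,a)f-f-hY(a)\|_-\le C_0\big(\|w(a)\|+\|w(b)\|+\mu h+h^{3/2}\big).
\]
\end{Lem}

\begin{proof}
Let $z(t)=g(t,a)f$, $y=m-z$ and $\delta=\|w(a)\|+h^{1/2}$. Then $\nn{z-f}\le C\mu$, and the residual $-\mathcal F(z)$ is bounded. By \eqref{STAB},
\[
\sup_{[a,b]}\|y\|^2+\int_a^b\big(\|\nabla y\|^2+\|y\|_{L^4}^4\big)dt\le C\delta^2.
\]
We have
\[
F(m)-F(z)=\Delta y+z\times\Delta y+y\times\Delta z+\operatorname{div}(y\times\nabla y)+O(|y|+|y|^3).
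\]
Moving the derivatives onto a test function gives
\[
\|F(m)-F(z)\|_-\le C\|y\|\big(1+\|\nabla y\|+\|y\|_{L^4}^2\big).
\]
Hence
\[
\int_a^b\|F(m)-F(z)\|_-\,dt\le Ch^{1/2}\delta^2\le C\big(\|w(a)\|+h^{3/2}\big).
\]
Since $y_t=y\times\zeta(U)+F(m)$, variation of constants gives
\[
w(b)+m_d(b)-g(b,a)f=y(b)=Q(b,a)w(a)+\int_a^bQ(b,t)F(m(t))\,dt.
\]
To conclude, we use $\|F(z)-F(f)\|\le C\mu$, $\nn{Q(b,t)-I}\le C\mu$ and $m_d(b)=f+h\partial_tm_d(a)+O(h^2)$.
\end{proof}

\begin{Pro}\label{P-ONE}
Let $m_d$ be transversal, $\theta\in(0,1)$ and $A>0$. There are an interval $I_*\subset(0,T)$ and $\Lambda>0$ such that the following holds for small $\eps$ and every pair. If $[s,t]\subset I_*$ and
\[
\Lambda\eps\le t-s\le3\Lambda\eps,\qquad\|w(s)\|,\|w(t)\|\le\eps,\qquad\int_s^t|U|\le\eps^{-A},
\]
then $\max_{[s,t]}\|w\|>\eps^\theta$.
\end{Pro}

\begin{proof}
Put $\rho=\eps^\theta$. Fix an integer $J$, depending only on $\theta$ and $A$, such that $\rho^{1-J/2}\ge\eps^{-A}$ and $\rho^{J/2}\le\eps^2$. Let $d_j=(2J)^{j+1}$. The space $\LL_{d_J}$ is finite dimensional. By transversality and continuity, there are $c_*>0$ and an interval $I_*$ around $t_*$ such that
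\begin{equation}\label{TRANS}
\|Zm_d(a)-cY(a)\|_-\ge c_*\big(\nn Z+|c|\big)\qquad\text{for }a\in I_*,\ Z\in\LL_{d_J},\ c\in\R.
\end{equation}
Set $\Lambda=3C_0/c_*$, and suppose that $\|w\|\le\rho$ on $[s,t]$.

We claim that the following holds for $j=0,\dots,J$, with constants independent of $\eps$ and of the pair. For every $[a,b]\subset[s,t]$ with $\int_a^b|U|\le\rho^{1-j/2}$, there is $Z\in\LL_{d_j}$ with
\begin{equation}\label{IND}
\nn Z\le C\rho,\qquad\nn{g(b,a)-e^Z}\le C\rho^{J-j/2}.
\end{equation}
For $j=0$ this is Lemma \ref{L-MAG} with $P=2J$.

Assume the claim for some $j<J$, and let $\int_a^b|U|\le\rho^{1-(j+1)/2}$. Divide $[a,b]$ into at most $2\rho^{-1/2}$ intervals to which the claim applies, and let $Z_i$ be the corresponding elements. The product of the $e^{Z_i}$ is the propagator of a step function with values in $\LL_{d_j}$ and with $L^1$ norm at most $C\rho^{1/2}$. By Lemma \ref{L-MAG}, it equals $e^Z+O(\rho^J)$ for some $Z\in\LL_{d_{j+1}}$ with $\nn Z\le C\rho^{1/2}$. All the factors, exact or approximate, are $I+O(\rho)$, so their partial products are bounded. Adding the errors gives the second estimate in \eqref{IND} for $j+1$.

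It remains to improve the bound on $Z$. The preceding argument also applies to each $[a,b']$ with $b'\le b$. Thus Lemma \ref{L-BAL} applies, with $\mu\le C\rho^{1/2}$. Since $b-a\le3\Lambda\eps\le\rho$, it gives $\|g(b,a)m_d(a)-m_d(a)\|_-\le C\rho$. By \eqref{TRANS},
\[
c_*\nn Z\le\|Zm_d(a)\|_-\le C\rho+C\nn Z^2\le C\rho.
\]
This completes the induction.

Finally, apply \eqref{IND} with $j=J$ to $[s,t]$, and put $h=t-s$. From \eqref{TRANS} and Lemma \ref{L-BAL},
\[
c_*\big(\nn Z+h\big)\le\|Zm_d(s)-hY(s)\|_-\le C\nn Z^2+C\eps^2+C_0\big(2\eps+C\rho h+h^{3/2}\big).
\]
For small $\eps$, the term $C\nn Z^2$ is absorbed by the left side. We obtain $3C_0\eps\le c_*h\le2C_0\eps+o(\eps)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-EXC}]
Take $I_*$ and $\Lambda$ from Proposition \ref{P-ONE}, with $A+1$ in place of $A$. Let $\eps'=\kappa\eps$, where $\kappa^2=1+8/|I_*|$. For small $\eps$, the interval $I_*$ contains at least $|I_*|/(4\Lambda\eps')$ disjoint intervals of length $3\Lambda\eps'$.

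Discard those on whose first or last third $\|w\|>\eps'$ throughout. Each of them contributes at least $\Lambda\eps'^3$ to $\int\|w\|^2dt$. Their number is thus at most $\eps^2/(\Lambda\eps'^3)\le|I_*|/(8\Lambda\eps')$. Each remaining interval contains a time $s$ in its first third and a time $t$ in its last third at which $\|w\|\le\eps'$. Since $\eps^{-A}\le\eps'^{-A-1}$ for small $\eps$, Proposition \ref{P-ONE} gives $\max_{[s,t]}\|w\|>\eps'^\theta\ge\eps^\theta$.
\end{proof}

\subsection{Tracking Cost and Optimal Value}

\begin{proof}[Proof of Theorem \ref{T-COST}(ii)]
Let a pair satisfy $\|w\|_{L^2(\Omega_T)}\le\eps$. We may assume that $\theta<1$ and $\|U\|_{L^p}\le\eps^{-3}$. Apply Theorem \ref{T-EXC} with $A=4$ and the exponent $\delta=\theta/4$. Let $q=2-2/p\in[0,2]$. As long as $\|w\|\le1$, estimate \eqref{SPEED} gives
\[
\frac d{dt}\|w\|^{q+1}\le C\|w\|^q|U|+C.
\]
Integrate from the beginning of an excursion to the first time at which $\|w\|=\eps^\delta$. The integral of $\|w\|^q|U|$ over the excursion is then at least $c\eps^{3\delta}-C\eps\ge c\eps^{3\delta}/2$. Summing over the excursions and using H\"older's inequality, we obtain
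\[
c\,\eps^{3\delta-1}\le\int_0^T\|w\|^q|U|\,dt\le\eps^q\|U\|_{L^p}.
\]
Since $q+1=3-2/p$ and $3\delta<\theta$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-VAL}]
Let $v=\alpha^{1/3}+R^{-2/3}$ and $\theta\in(0,1)$. Take the control of Theorem \ref{T-COST}(i) with $\eps^2=v^{1-\theta}$. It satisfies
\[
\|U\|_{L^\infty}\le\eps^{-3-\theta}\le v^{-3/2}\le R,\qquad\alpha\|U\|_{L^2}^2\le v^3\eps^{-4-2\theta}\le v.
\]
Hence $V\le v^{1-\theta}$ for small $v$.

Conversely, suppose that $2V\le v^{1+\theta}=:\eps^2$. Apply Theorem \ref{T-COST}(ii) to an optimal pair, with $p=\infty$ and with $p=2$. This gives $\sqrt NR\ge\eps^{-3+\theta}$ and $\alpha\eps^{-4+2\theta}\le\eps^2$. Therefore $v\le C\eps^{2-2\theta/3}=Cv^{(1+\theta)(1-\theta/3)}$, which is false for small $v$. This proves the formula for $V$.

For $R=\infty$ and small $\alpha$, optimal pairs satisfy $\|w\|_{L^2(\Omega_T)}\le\alpha^{1/6-\theta/2}$ and $\|U\|_{L^1}\le C\alpha^{-1/2}$. The last assertion follows from Theorem \ref{T-EXC} with $\eps=\alpha^{1/6-\theta/2}$ and $A=5$.
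\end{proof}

\subsection{Transversal Desired States}

\begin{proof}[Proof of Proposition \ref{P-GEN}]
(i) Fix $d$, let $t_*=T/2$, and let $Z_1,\dots,Z_l$ be a basis of $\LL_d$. The Gram determinant of $Z_1m_d(t_*),\dots,Z_lm_d(t_*),Y(t_*)$ in $L^2(\Omega)$ is a continuous polynomial in $m_d$. Suppose that it is nonzero at one time-independent state $f$. Then it is nonzero on an open dense subset of each of the two spaces, and Baire's theorem, applied over all $d$, proves (i).

To construct $f$, choose finitely many points $x^i\in\Omega$ such that an element of $\LL_d$ vanishing at all of them is zero. An infinitesimal rigid motion is determined by its values at $0$, $e_1$ and $e_2$. Hence the linear map
\[
\LL_d\ni Z\mapsto\big(Z(x^i)a\big)_{i,\ a\in\{0,e_1,e_2\}}
\]
is injective. It remains injective when, in the component $(i,a)$, the point $x^i$ is replaced by a nearby point $x^{i,a}$. We take these points to be distinct.

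Let $f\in C_c^\infty(\Omega;\R^3)$ equal $a$ near $x^{i,a}$, and equal $|x-x^0|^2q$ near a further point $x^0$, where $q\in\R^3$. Then $Zf=0$ implies $Z=0$. If $Z=(\omega,v)\in\LL_d$ satisfies $Zf=Y=-F(f)$, then $Z$ is determined by the values at the points $x^{i,a}$, which do not depend on $q$. At $x^0$, the equation reads $v(x^0)=-2nq$. It therefore fails for all but at most one $q$, and this gives the required $f$.

(ii) Let $a_1\ne a_2$ be the two values, and suppose that $Zm_d=cY$ with $Z=(\omega,v)\in\LL$. On the two open sets we have
\[
\omega\times a_i+v=c(1+|a_i|^2)a_i,\qquad i=1,2.
\]
The fields $\omega$ and $v$ are analytic, so both identities hold throughout $\Omega$. Subtract them and take the scalar product with $a_1-a_2$. The map $a\mapsto(1+|a|^2)a$ is strictly monotone, so $c=0$. It follows that $\omega=\lambda(x)(a_1-a_2)$ and $v=-\omega\times a_1$, with $\lambda$ analytic. Thus
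\[
0=Zm_d=\lambda\,(a_1-a_2)\times(m_d-a_1).
\]
On some nonempty open set, $m_d$ lies off the line through $a_1$ and $a_2$. There $\lambda=0$, and so $Z=0$ by analyticity.
\end{proof}

\end{document}
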